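\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf A Moment Proof of Consistency for Directed Trees with Zero-Inflated Compositional Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Microbiome and single-cell studies often record several vectors of proportions on each subject. Zhang, Mallick and Ni (2026) estimate a directed tree linking such vectors by minimizing a penalized Kullback--Leibler score, and they prove consistency through an $\epsilon$-net over the parameter space. This paper gives a simpler proof. Expanding the logarithm in its power series bounds the error of each fitted risk by a geometrically weighted sum of errors in sample moments. The parameter does not appear in this bound, so the ordinary law of large numbers completes the argument. No covering, Lipschitz estimate or concentration inequality is needed. The proof gives almost sure recovery and does not use the compactness assumption. As a separate application, the same series yields a finite-sample bound with the original exponent and a prefactor that does not depend on the signal gap.
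\end{abstract}

\section{Introduction}\label{sec:intro}

A composition is a nonnegative vector whose entries sum to one, such as the relative abundances of the microbes at one body site. In practice many of the entries are exactly zero. \citet{fiksel} accommodate these zeros by regressing one composition on another through a stochastic matrix under the Kullback--Leibler (KL) loss. \citet{zmn} build on that regression to learn a directed tree in which every node is a composition. Their main result, Theorem~1, states that the minimizer of a penalized KL score equals the true tree with probability tending to one, provided that the penalty separates the signals of true edges from those of false edges.

Results of this kind go back to the analysis of the Chow--Liu estimator by \citet{chowwagner}. Later work treats thresholded forests \citep{tan} and directed trees with scalar nodes \citep{jakobsen}. Because a tree score is a sum over edges, the central task is to show that the estimated edge weights converge. For compositional nodes, each weight is an infimum of a sample average over a continuum of parameters, and it has no closed form. \citet{zmn} control this infimum by proving a uniform law of large numbers with an $\epsilon$-net over a compact parameter space. (We rely on the account in their Section~2.3, which defers the details to a web appendix.) We know of no other written proof of their theorem. One could quote a general uniform law, such as that of \citet{jennrich}, but this only moves the covering argument into the reference.

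In this paper, we replace the covering argument by an exact identity. On the simplex, one minus a predicted proportion is a linear form in the parent composition whose coefficients are nonnegative and bounded away from one. The series for $-\log(1-u)$ therefore writes the loss as a combination of fixed monomials in the data, with coefficients that decay geometrically in the degree for every value of the parameter. The monomials of each degree sum to one, so convergence of the individual sample moments is enough. Linearizing a model through monomial features is a familiar idea, used for example by \citet{sss} for kernel classifiers and by \citet{huggins} for approximate sufficient statistics. Our contribution is the observation that it settles the uniformity problem for this score in a few lines. The last step, from edge signals to the tree, is the comparison made by \citet{zmn}, and we include its proof.

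Section~\ref{sec:score} recalls the estimator, and Section~\ref{sec:consistency} contains the entire proof of consistency. Section~\ref{sec:finite} states the finite-sample bound, which is proved in the Appendix and plays no part in the main theorem. Section~\ref{sec:discussion} comments on the scope of the argument.

\section{Method}\label{sec:method}

\subsection{Score Function}\label{sec:score}

We adopt the setting of \citet{zmn}. Let $V=\{1,\dots,p\}$ with $p\ge2$, and let $\mathcal T$ be the set of directed acyclic graphs $T=(V,E)$ in which no node has two parents. Several roots are allowed, and $(k,j)\in E$ means $k\to j$. An observation is $\bx=(\bx^{(1)},\dots,\bx^{(p)})$, where $\bx^{(j)}$ lies in the probability simplex $\mathcal S^{d_j-1}\subset\mathbb R^{d_j}$. For a function $f$ of one observation, $Pf$ denotes its expectation under the true law $P^*$, and $P_nf=n^{-1}\sum_{i=1}^nf(\bx_i)$ denotes its sample mean.

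When a candidate edge $k\to j$ is fixed, we write $\by=\bx^{(j)}$ for the child and $\bz=\bx^{(k)}$ for the parent. The child is predicted by
\begin{equation}\label{eq:pred}
\widehat\by=\omega_0\boldsymbol\eta+\omega_1\mathbf M\bz ,
\end{equation}
where $\omega_0\ge0$, $\omega_1>0$, $\omega_0+\omega_1=1$, and $\boldsymbol\eta$ and the columns of $\mathbf M$ belong to $\mathcal S^{d_j-1}$. The parameter $\Theta=(\omega_0,\omega_1,\boldsymbol\eta,\mathbf M)$ ranges over a nonempty set $\Xi_{jk}$. Let $\KL(\by\|\widehat\by)=\sum_ry_r\log(y_r/\widehat y_r)$, where terms with $y_r=0$ are zero. The optimized risks of node $j$ with and without the parent are
\[
\cR^*_{jk}=\inf_{\Theta\in\Xi_{jk}}P\,\KL(\by\|\widehat\by),
\qquad
\cR^{\mathrm{root}}_j=\inf_{\boldsymbol\eta\in\mathcal S^{d_j-1}}P\,\KL(\by\|\boldsymbol\eta).
\]
Replacing $P$ by $P_n$ defines $\widehat\cR^*_{jk}$ and $\widehat\cR^{\mathrm{root}}_j$.

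\begin{definition}[Edge Signal]
For $k\ne j$, the population and sample signals of $k\to j$ are $\delta_{jk}=\cR^{\mathrm{root}}_j-\cR^*_{jk}$ and $\widehat\delta_{jk}=\widehat\cR^{\mathrm{root}}_j-\widehat\cR^*_{jk}$.
\end{definition}

The score of a tree is the sum of the optimized sample risks of its nodes, plus a penalty $\alpha$ for each edge. In terms of the signals,
\begin{equation}\label{eq:score}
\widehat S_n(T;\alpha)=\sum_{j\in V}\widehat\cR_j^{\mathrm{root}}+\sum_{(k,j)\in E}(\alpha-\widehat\delta_{jk}).
\end{equation}
The estimator $\widehat T_n$ minimizes \eqref{eq:score} over $\mathcal T$, with ties broken by any fixed rule.

\subsection{Estimation Theory}

We first bound the error of a sample signal by errors in sample moments and deduce consistency. We then turn to finite samples.

\subsubsection{Consistency of Structure Recovery}\label{sec:consistency}

Let $T^*=(V,E^*)\in\mathcal T$ be the true tree. The following are Assumptions~1--3 of \citet{zmn}, except that we do not require $\Xi_{jk}$ to be compact.

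\begin{assumption}[Boundedness]\label{ass:floor}
For some $\epsilon_0>0$, every coordinate of the prediction \eqref{eq:pred} is at least $\epsilon_0$, for all $k\ne j$, $\Theta\in\Xi_{jk}$ and $\bz\in\mathcal S^{d_k-1}$.
\end{assumption}

\begin{assumption}[Signal Separation]\label{ass:sep}
For some $\alpha^*>0$,
\[
\delta^+_{\min}:=\min_{(k,j)\in E^*}\delta_{jk}\;>\;\alpha^*\;>\;\max_{(k,j)\notin E^*,\,k\ne j}\delta_{jk}=:\delta^-_{\max}.
\]
\end{assumption}

An empty minimum is $+\infty$. \citet{zmn} take the maximum only over the false parent of smallest risk at each node. That parent has the largest false signal at the node, so the two formulations agree.

\begin{assumption}[IID Sampling]\label{ass:iid}
The sequence $\bx_1,\bx_2,\dots$ is independent, with common law $P^*$.
\end{assumption}

Put $q=1-\epsilon_0\in[0,1)$. Let $H(\mathbf u)=-\sum_ru_r\log u_r$ be the entropy, which is continuous on the closed simplex.

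\begin{lemma}[Moment Bound]\label{lem:moment}
Under Assumption~\ref{ass:floor}, for every candidate edge $k\to j$ and every sample,
\begin{equation}\label{eq:bound}
|\widehat\delta_{jk}-\delta_{jk}|\le|H(P_n\by)-H(P\by)|+\sum_{m=1}^\infty\frac{q^m}{m}\,\Delta_{n,m},
\end{equation}
where
\[
\Delta_{n,m}=\sum_{r=1}^{d_j}\ \sum_{c_1,\dots,c_m=1}^{d_k}\bigl|(P_n-P)(y_rz_{c_1}\cdots z_{c_m})\bigr|.
\]
\end{lemma}

\begin{proof}
Let $\ell_\Theta=-\sum_ry_r\log\widehat y_r$, so that $\KL(\by\|\widehat\by)=\ell_\Theta-H(\by)$. For a root,
$P\,\KL(\by\|\boldsymbol\eta)=\KL(P\by\|\boldsymbol\eta)+H(P\by)-PH(\by)$,
which is smallest at $\boldsymbol\eta=P\by$. The same holds for $P_n$, and hence
\begin{equation}\label{eq:signal}
\delta_{jk}=H(P\by)-\inf_\Theta P\ell_\Theta,
\qquad
\widehat\delta_{jk}=H(P_n\by)-\inf_\Theta P_n\ell_\Theta .
\end{equation}

Set $b_{rc}=1-\omega_0\eta_r-\omega_1M_{rc}$. Since $\sum_cz_c=1$, we have $1-\widehat y_r=\sum_cb_{rc}z_c$. Taking $\bz$ to be the $c$th vertex of the simplex shows that $0\le b_{rc}\le q$. The series $-\log(1-u)=\sum_{m\ge1}u^m/m$ converges uniformly on $[0,q]$ and gives
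\begin{equation}\label{eq:series}
\ell_\Theta=\sum_{m=1}^\infty\frac1m\sum_ry_r\Bigl(\sum_cb_{rc}z_c\Bigr)^m
=\sum_{m=1}^\infty\frac1m\sum_{r,c_1,\dots,c_m}b_{rc_1}\cdots b_{rc_m}\;y_rz_{c_1}\cdots z_{c_m}.
\end{equation}
Apply $P_n-P$ term by term. As $0\le b_{rc_1}\cdots b_{rc_m}\le q^m$, we obtain $|P_n\ell_\Theta-P\ell_\Theta|\le\sum_mq^m\Delta_{n,m}/m$. The right side does not depend on $\Theta$, so it also bounds the difference between the two infima in \eqref{eq:signal}.
\end{proof}

\begin{theorem}[Consistency of Structure Recovery]\label{thm:main}
Let Assumptions~\ref{ass:floor}--\ref{ass:iid} hold and let $\alpha=\alpha^*$. Almost surely, $T^*$ is the unique minimizer of $\widehat S_n(\cdot\,;\alpha^*)$ for all sufficiently large $n$. In particular,
\[
\Pr(\widehat T_n=T^*)\to1\quad\text{as }n\to\infty .
\]
\end{theorem}

\begin{proof}
Apply the strong law of large numbers to the countably many monomials in the coordinates of $\bx$. Almost surely, $P_n\by\to P\by$ and $\Delta_{n,m}\to0$ for every $m$ and every candidate edge. The monomials in $\Delta_{n,m}$ are nonnegative and sum to $(\sum_ry_r)(\sum_cz_c)^m=1$, so $\Delta_{n,m}\le2$. By continuity of $H$ and dominated convergence for the series, the right side of \eqref{eq:bound} tends to zero.

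There are finitely many candidate edges. By Assumption~\ref{ass:sep}, for all large $n$ we therefore have $\widehat\delta_{jk}>\alpha^*$ on $E^*$ and $\widehat\delta_{jk}<\alpha^*$ off $E^*$. Then \eqref{eq:score} gives, for every $T\ne T^*$,
\begin{equation}\label{eq:compare}
\widehat S_n(T;\alpha^*)-\widehat S_n(T^*;\alpha^*)
=\sum_{(k,j)\in E\setminus E^*}(\alpha^*-\widehat\delta_{jk})+\sum_{(k,j)\in E^*\setminus E}(\widehat\delta_{jk}-\alpha^*)>0,
\end{equation}
because every term is positive and at least one is present.
\end{proof}

This proves Theorem~1 of \citet{zmn}. No restriction has been placed on zeros in the data. The root baseline ranges over the whole simplex, as in their definition, even though the root loss is unbounded there.

\begin{remark}[Weaker Hypotheses]
Independence was used only to make the sample moments converge, so by the ergodic theorem the proof also covers stationary ergodic data. Neither the Markov property of $P^*$ nor correctness of the mean model \eqref{eq:pred} was used. Finally, since every signal converges and $\mathcal T$ is finite, Assumption~\ref{ass:sep} can be weakened to the requirement that $T^*$ uniquely minimize $\sum_{(k,j)\in E}(\alpha^*-\delta_{jk})$ over $\mathcal T$.
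\end{remark}

\subsubsection{Finite-Sample Guarantee}\label{sec:finite}

The net argument of \citet{zmn} also produces an exponential error bound, their Corollary~1. The series \eqref{eq:series} produces one as well. Let $\gamma=\min(\delta^+_{\min}-\alpha^*,\,\alpha^*-\delta^-_{\max})$, $d_{\max}=\max_jd_j$ and $D=\max_{k\ne j}d_jd_k$. We suppose that $d_{\max}\ge2$, since otherwise all risks vanish and recovery is certain.

\begin{proposition}[Finite-Sample Recovery]\label{prop:finite}
Under the hypotheses of Theorem~\ref{thm:main}, for every $n\ge1$,
\[
\Pr(\widehat T_n\ne T^*)\le2p^2\Bigl(1+\frac1{\epsilon_0}\Bigr)^{D}\exp\Bigl(-\frac{n\gamma^2}{32\log^2(1/\epsilon_0)}\Bigr).
\]
\end{proposition}

The proof, given in the Appendix, writes the $m$th term of \eqref{eq:series} as a multiple of a mixture of at most $(m+1)^D$ fixed functions with values in $[0,1]$.

\begin{remark}[Sample Complexity]
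The error probability is at most $\beta\in(0,1)$ once
\[
n\ge\frac{32\log^2(1/\epsilon_0)}{\gamma^2}\Bigl\{D\log\Bigl(1+\frac1{\epsilon_0}\Bigr)+\log\frac{2p^2}{\beta}\Bigr\},
\]
which has no factor $\log(1/\gamma)$. The bound of \citet{zmn} has the same exponent and the prefactor $4(p^2+p)(24RL/\gamma)^{D_{\max}}$. Here $R$ is the largest diameter of the sets $\Xi_{jk}$, $D_{\max}=\max_{j,k}(1+d_j+d_jd_k)>D$, and $L=d_{\max}\sqrt{D_{\max}}/\epsilon_0$. Proposition~\ref{prop:finite} implies their bound whenever $24RL/\gamma\ge1+1/\epsilon_0$. This holds, for example, if $T^*$ has an edge and $R\ge1/16$, since then $\gamma\le\log d_{\max}$ and $\epsilon_0\le1/2$.
\end{remark}

\section{Discussion}\label{sec:discussion}

Consistency of the KL tree estimator follows from convergence of sample moments. The simplex constraint is used twice. It makes $1-\widehat y_r$ a linear form with coefficients in $[0,q]$, and it makes the monomials of each degree sum to one. Nothing else about the shape or parameterization of $\Xi_{jk}$ matters, so the proof applies unchanged under sparsity or rank constraints on the transition matrix.

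Two limitations of the original theorem remain. The lower bound $\epsilon_0$ is needed in our argument to make the weights $q^m/m$ summable. The penalty is also an oracle choice, and we make no claim about its selection by cross-validation.

\appendix
\section*{Appendix: Proof of Proposition~\ref{prop:finite}}

We use two published inequalities. First, if $f$ takes values in $[0,1]$, then for all real $\lambda$ \citep{hoeffding},
\begin{equation}\label{eq:hoeffding}
\E\,e^{\lambda(P_n-P)f}\le e^{\lambda^2/(8n)}.
\end{equation}
Second, if $\boldsymbol\nu$ is the empirical distribution of $n$ independent draws from a law $\boldsymbol\mu$ on $d$ points, then Theorem~I.3 of \citet{agrawal}, with $t=n/2$, gives
\begin{equation}\label{eq:agrawal}
\E\,e^{n\KL(\boldsymbol\nu\|\boldsymbol\mu)/2}\le2^{d-1}.
\end{equation}

Write $B=\log(1/\epsilon_0)$, $C=(1+1/\epsilon_0)^D$ and $\rho=\exp\{-n\gamma^2/(32B^2)\}$. Predictions sum to one, so $d_{\max}\epsilon_0\le1$ and $B\ge\log d_{\max}\ge\log2$. By \eqref{eq:compare}, recovery holds whenever $|\widehat\delta_{jk}-\delta_{jk}|<\gamma$ for all $k\neq j$. By \eqref{eq:signal} all signals lie in $[-B,B]$, so we may assume $\gamma\le2B$.

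\medskip\noindent\emph{Edge term.}
Fix $k\to j$. For each integer matrix $N\in\{0,\dots,m\}^{d_j\times d_k}$, define
\[
f_{m,N}=\sum_ry_r\prod_{l=1}^m\ \sum_{c:\,N_{rc}\ge l}z_c\ \in[0,1].
\]
We use random thresholds, as in the extension of set functions due to \citet{lovasz}. Given $\Theta$, take $U_1,\dots,U_m$ independent and uniform on $[0,q]$, and put $N_{rc}=\#\{l:U_l\le b_{rc}\}$. For every $\by$ and $\bz$,
\[
\sum_ry_r\Bigl(\sum_cb_{rc}z_c\Bigr)^m
=q^m\,\E_U\sum_ry_r\prod_{l=1}^m\ \sum_{c:\,b_{rc}\ge U_l}z_c
=q^m\,\E_Uf_{m,N}.
\]
The first equality follows from independence. The second holds because sorting the $U_l$ leaves the product unchanged, and the $l$th smallest is at most $b_{rc}$ exactly when $N_{rc}\ge l$.

Let $Z_m=\max_N|(P_n-P)f_{m,N}|$ and $w_m=q^m/(mB)$, so that $\sum_mw_m=1$. By \eqref{eq:series},
\[
\sup_\Theta|(P_n-P)\ell_\Theta|\le BZ,\qquad Z:=\sum_mw_mZ_m .
\]
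For $\lambda>0$, summing \eqref{eq:hoeffding} over $N$ and both signs gives $\E e^{\lambda Z_m}\le2(m+1)^De^{\lambda^2/(8n)}$. Two applications of Jensen's inequality, together with $q\le B$, now give
\begin{gather*}
\E\exp\Bigl(\sum_mw_m\{\lambda Z_m-D\log(m+1)\}\Bigr)\le\sum_mw_m\frac{\E e^{\lambda Z_m}}{(m+1)^D}\le2e^{\lambda^2/(8n)},\\
\sum_mw_m\log(m+1)\le\log\Bigl(1+\sum_mmw_m\Bigr)=\log\Bigl(1+\frac q{\epsilon_0B}\Bigr)\le\log\Bigl(1+\frac1{\epsilon_0}\Bigr).
\end{gather*}
Hence $\E e^{\lambda Z}\le2Ce^{\lambda^2/(8n)}$. Markov's inequality with $\lambda=n\gamma/(2B)$ yields
\begin{equation}\label{eq:t1}
\Pr(BZ\ge\gamma/8)\le2C\rho .
\end{equation}

\medskip\noindent\emph{Root term.}
Fix $j$, let $\boldsymbol\mu=P\by$, and discard the coordinates with $\mu_r=0$, which vanish almost surely. With $W=-\sum_ry_r\log\mu_r\ge0$ and $K=\KL(P_n\by\|\boldsymbol\mu)\ge0$,
\[
H(P_n\by)-H(\boldsymbol\mu)=(P_n-P)W-K .
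\]
By Jensen's inequality, $Pe^W\le P\sum_ry_r/\mu_r\le d_j\le e^B$, and so $Pe^{W/\kappa}\le2$ for $\kappa=B/\log2\ge1$. For $|\lambda|\le1$ and $u\ge0$, the exponential series gives $e^{\lambda u}\le1+\lambda u+\lambda^2(e^u-1)$. Therefore
\[
Pe^{\lambda W/\kappa}\le1+\lambda PW/\kappa+\lambda^2\le\exp(\lambda PW/\kappa+\lambda^2).
\]
Chernoff's bound with $\lambda=\pm5\gamma/(16\kappa)\in[-1,1]$ gives
\begin{equation}\label{eq:t2}
\Pr\bigl(|(P_n-P)W|\ge5\gamma/8\bigr)\le2\exp\Bigl(-\frac{25n\gamma^2}{256\kappa^2}\Bigr)\le2\rho,
\end{equation}
since $25(\log2)^2>8$.

To bound $K$, draw one label from each probability vector $\bx_i^{(j)}$, independently given the data. Unconditionally the labels are independent with law $\boldsymbol\mu$, and their empirical distribution $\boldsymbol\nu$ has conditional mean $P_n\by$. The function $e^{n\KL(\cdot\|\boldsymbol\mu)/2}$ is convex, so Jensen's inequality and \eqref{eq:agrawal} give $\E e^{nK/2}\le2^{d_j-1}$. Since $\gamma\le2B\le4B^2$,
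\begin{equation}\label{eq:t3}
\Pr(K\ge\gamma/4)\le2^{d_j-1}e^{-n\gamma/8}\le2^{d_j-1}\rho .
\end{equation}

\medskip\noindent\emph{Conclusion.}
Suppose that none of the events in \eqref{eq:t1}--\eqref{eq:t3} occurs for any pair or node. Then \eqref{eq:signal} gives $|\widehat\delta_{jk}-\delta_{jk}|<\gamma/8+5\gamma/8+\gamma/4=\gamma$ for all $k\ne j$, and recovery holds. As $C\ge3^{d_{\max}}$, a union bound gives
\[
\Pr(\widehat T_n\ne T^*)\le\bigl\{2p(p-1)C+p(2+2^{d_{\max}-1})\bigr\}\rho\le2p^2C\rho .\tag*{$\square$}
\]

\end{document}
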